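# Pointwise Feedback Control of 1-D Strictly Hyperbolic PDE Systems: Best Decay Rate and Final State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks what a pointwise feedback $u(z,t)=K(z,t)x(z,t)$, which has neither memory nor communication, can achieve for $n\ge2$ coupled linear first-order hyperbolic partial differential equations (PDEs) on an interval. The speeds are distinct and nonzero, and the boundary coupling is arbitrary. First, suppose that the input enters at least two equations wherever it acts and meets every loop of the boundary coupling. Then time-periodic pointwise feedback achieves every exponential rate strictly within the limit that the Hautus test imposes on all controls. A single input on an arbitrarily small subinterval is allowed. Second, let the coefficients be constant and let the input act on the whole interval. Then pointwise feedback can enforce a zero final state with finite cost at every prescribed time if and only if the input enters every equation and the Kalman condition holds at every complex spatial frequency. This criterion always fails for one input and holds generically for two.

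**Index Terms**—First-order hyperbolic systems, pointwise feedback, decentralized control, rapid stabilization, final state constraints.

## I. Introduction

First-order hyperbolic PDEs describe reactors, heat exchangers, transmission lines and open channels. When the actuation is distributed, the simplest controller to implement is *pointwise*: the actuator at $z$ uses only the present state at $z$. For a single transport equation, Xue, Xu, Zhang and Hu [1] obtained a controller of this form for the linear-quadratic (LQ) problem with final state constraints, and related it to finite-time stabilization. Pointwise LQ regulators for a class of reactor models were given in [2]. For general distributed systems, however, the optimal feedback is nonlocal [3], and it is known to be pointwise only for special parameters [4]. This raises the question whether, for coupled equations with different speeds, any pointwise feedback can stabilize the system or meet a final state constraint.

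Two lines of work bear on this question. On one hand, strong results are known when the controller has global information. Backstepping gives finite-time or rapid stabilization by nonlocal feedback [5], [6]. Open-loop internal controllability was studied in [7] under full actuation, and in [8], [9] with fewer inputs than equations. On the other hand, results on local feedback are more restricted. Static local boundary feedback cannot stabilize some controllable systems [10, Sec. 5.6]. Static internal damping is understood for dissipative systems [11], [12]. Arbitrary decay rates were obtained for the string by singular damping [13], and for conservative second-order equations by time-periodic pulsed damping [14]. The latter is the closest predecessor of this paper. In both [13] and [14], the plant is neutrally stable and the damping acts on the whole domain.

We know of no criterion for pointwise feedback that covers unstable, underactuated hyperbolic systems. For linear systems of $n\ge2$ equations on an interval, with distinct nonzero speeds, we give two.

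1) Under Assumption 1 below, which concerns only which equations the input enters, the infimum of the growth rates attainable by periodic pointwise feedback equals the infimum over all controls (Theorem 1). The coefficients may vary in space and the control region may be any open set. An example shows that the gain must be allowed to depend on time.

2) For constant coefficients and an input acting on the whole interval, we give a necessary and sufficient condition for pointwise feedback to meet the final state constraint on every horizon (Theorem 2). With periodic boundary conditions, open-loop control requires the Kalman condition at the Fourier frequencies [9]. Pointwise feedback requires it at all complex frequencies.

The first proof sends information through the plant on high-frequency carrier waves. Signaling through the plant by time-varying gains is an idea from finite-dimensional decentralized control [15], and short strong pulses are used in [14]. The second proof enlarges a set of instantaneous transformations, in the spirit of Lie saturation [16] and ensemble control [17]. It alternates low-frequency control with high-frequency dissipation, as in [18].

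Section II formulates the two problems and Section III states the results. Section IV gives examples and Section V concludes. The theorems are proved in the appendices.

**Notations.** $H=L^2(0,l;\mathbb R^n)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, is complexified when spectra are discussed. The standard basis vectors are $e_i$, the $i$th row of $B$ is $B_i$, and $\mathbf 1_J$ is the indicator of $J$. The constant $C$ may change from line to line.

## II. Problem Statement

For $z\in[0,l]$ and $t\ge0$, consider
$$
\begin{cases}
x_t+\Lambda(z)x_z=A(z)x+B(z)u,\\
x_{\rm in}(t)=Rx_{\rm out}(t),\qquad x(\cdot,0)=\varphi\in H,
\end{cases}\tag{1}
$$
where $x(z,t)\in\mathbb R^n$, $n\ge2$, and $u(z,t)\in\mathbb R^m$. The standing hypotheses are as follows.

- $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ is $C^1$, with entries that are nonzero and pairwise distinct at every point. The extreme values of $|\lambda_i(z)|$ over all $i,z$ are denoted by $\lambda_{\min}$ and $\lambda_{\max}$.
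- $A$ and $B$ are bounded and measurable. The set $\omega=\{z\in(0,l):B(z)\ne0\}$ is open, and $B$ is continuous on $\omega$.
- The $i$th entries of $x_{\rm in}$ and $x_{\rm out}$ are $x_i(0,t)$ and $x_i(l,t)$ if $\lambda_i>0$, and the reverse if $\lambda_i<0$. The matrix $R\in\mathbb R^{n\times n}$ is arbitrary.

Zero inflow ($R=0$), periodic conditions ($R=I$) and reflections are all included. The operator $\mathcal A=-\Lambda\partial_z+A$, defined on the $H^1$ functions that satisfy the boundary condition, generates a $C_0$-semigroup on $H$ [10, App. A].

A *pointwise feedback* is a law
$$
u(z,t)=K(z,t)x(z,t)\tag{2}
$$
with a measurable gain $K(z,t)\in\mathbb R^{m\times n}$. For a bounded gain on a finite time interval, the map from the initial to the final state of (1), (2) is called its *propagator*.

**Problem 1.** Given $\sigma\in\mathbb R$, find a bounded time-periodic gain such that $\|x(\cdot,t)\|\le Ce^{\sigma t}\|\varphi\|$ for all $t\ge0$ and $\varphi\in H$.

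**Problem 2.** Given $T>0$, find a gain, bounded on $[0,l]\times[0,T']$ for each $T'<T$, such that for every $\varphi\in H$
$$
x(\cdot,T)=0,\qquad \int_0^T\!\!\int_0^l\big(|x|^2+|u|^2\big)\,dz\,dt<\infty .
$$

**Remark 1.** Problem 2 covers nonzero targets. Let $(\bar x,\bar u)$ be any trajectory with $\bar u\in L^2$ and $\bar x(\cdot,T)=\eta$, possibly with nonzero boundary data. If $K$ solves Problem 2, then by linearity $u=Kx+(\bar u-K\bar x)$ steers every initial state to $\eta$ with finite cost. This is the form of the controller in [1].

For Problem 1, define the Hautus bound
$$
\sigma^*=\sup\{\operatorname{Re}s:\ \mathcal A^*\psi=s\psi,\ B^\top\psi=0\ \text{ for some }\psi\neq0\},
$$
with $\sup\emptyset=-\infty$. We also use the following condition.

**Assumption 1.**
(i) For each $z\in\omega$, at least two rows of $B(z)$ are nonzero.
(ii) Whenever $R_{i_2i_1}R_{i_3i_2}\cdots R_{i_1i_r}\ne0$ with $r\ge1$, one of the rows $B_{i_1},\dots,B_{i_r}$ is not identically zero on $\omega$.

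**Remark 2.** Assumption 1 holds for every $R$ if $\omega\neq\emptyset$ and $B$ has no zero row on $\omega$. An example is a single force acting on part of a string, written in Riemann coordinates.

## III. Main Results

We begin with static damping. The function
$$
\theta_i(z,t)=t-\int_0^z\frac{d\xi}{\lambda_i(\xi)}
$$
is constant along $i$-characteristics. A *broken characteristic* follows a family $i$ to its outflow end, continues from the inflow end of any family $i'$ with $R_{i'i}\ne0$, and so on. If the internal coupling is diagonal, the solution at a point is a finite weighted sum of values of $\varphi$ at the feet of broken characteristics.

Choose $D=\operatorname{diag}(d_i)$, positive and $C^1$, such that $d_i|\lambda_i|$ equals $1$ at the inflow end and $1+\|R\|^2$ at the outflow end. For $\kappa\ge0$, let $S_\kappa(t)$ be the closed-loop semigroup of the gain $K_\kappa=-\kappa B^\top D$. Let $S^0_\kappa(t)$ be the semigroup obtained by deleting the off-diagonal part $A'$ of $A+BK_\kappa$.

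**Lemma 1.**
(a) $\|S_\kappa(t)\|\le Ce^{\beta t}$, with $C$ and $\beta>0$ independent of $\kappa$.
(b) $S_\kappa(t)-S_\kappa^0(t)$ is compact for every $t\ge0$.
(c) Under Assumption 1(ii), for every $\alpha>0$ there is a $\kappa$ with the following property. For each $\gamma\le\alpha$, the generator of $S_\kappa$ has finitely many spectral points in $\operatorname{Re}s\ge-\gamma$, their spectral projection $P_\gamma$ has finite rank, and $\|S_\kappa(t)(I-P_\gamma)\|\le C_\gamma e^{-\gamma t}$.

**Proof.** (a) For $\varphi$ in the domain of $\mathcal A$,
$$
\frac d{dt}\int_0^l x^\top Dx\,dz\le |x_{\rm in}|^2-(1+\|R\|^2)|x_{\rm out}|^2+C\|x\|^2-2\kappa\|B^\top Dx\|^2\le C\|x\|^2 .
$$

(b) This property goes back to [19], and we include a proof. The Dyson series $S_\kappa=\sum_{\nu\ge0}U_\nu$ converges in norm, where
$$
U_0=S^0_\kappa,\qquad U_{\nu+1}(t)=\int_0^tS^0_\kappa(t-s)A'U_\nu(s)\,ds .
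$$
The $j$th component of $U_0\varphi$ is a fixed bounded function of $z$ times $g_j(\theta_j(z,t))$. On bounded time intervals, $\|g_j\|_{L^2}\le C\|\varphi\|$.

The value $(U_1(t)\varphi)(z)$ is a sum of boundedly many integrals of bounded multiples of $g_j(\theta_j)$ along segments of $i$-characteristics, with $i\ne j$. On such a segment $d\theta_j/dt=1-\lambda_i/\lambda_j$ is bounded away from zero. Hence $|(U_1(t)\varphi)(z)|\le C\|\varphi\|$, and $U_1(t)$ is Hilbert–Schmidt. By induction and dominated convergence, each $U_\nu(t)$ with $\nu\ge1$ maps weakly null sequences to null sequences. This proves (b).

(c) Let $\tau=(n+2)l/\lambda_{\min}$. A broken characteristic of duration $\tau$ makes at least $n+1$ complete crossings of the interval, so some family repeats. By Assumption 1(ii), one of these crossings is made in a family $i$ with $B_i\not\equiv0$. The damping multiplies its weight by $\exp(-\kappa\int_0^l d_i|B_i|^2|\lambda_i|^{-1}dz)$, and it increases no weight. Thus $\|S^0_\kappa(\tau)\|\to0$ as $\kappa\to\infty$.

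By (b), the essential growth bound of $S_\kappa$ is less than $-\alpha$ for large $\kappa$. The stated spectral decomposition holds for every $C_0$-semigroup with this property [20, Cor. IV.2.11, Thm. V.3.1]. $\square$

Damping thus leaves only finitely many slow modes. They may be unstable, and they are not localized in space. Nevertheless, pointwise feedback can remove all the controllable ones.

**Theorem 1.** *Let Assumption 1 hold. For every $\sigma>\sigma^*$, Problem 1 is solvable by a gain that is piecewise constant in time. For $\sigma<\sigma^*$, there is an initial state for which no locally square-integrable control gives $\|x(\cdot,t)\|=O(e^{\sigma t})$.*

**Proof.** See Appendix A. $\square$

**Corollary 1.** *Let $B=\mathbf 1_\omega I$, where $\omega$ is any nonempty open subinterval. Then Problem 1 is solvable for every $\sigma\in\mathbb R$, whatever $A$ and $R$ are.*

**Proof.** Assumption 1 holds. An eigenfunction of $\mathcal A^*$ solves a linear first-order ODE, so it cannot vanish on $\omega$. Hence $\sigma^*=-\infty$. $\square$

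For the final state constraint, pointwise feedback is strictly weaker than open-loop control.

**Theorem 2.** *Let $\Lambda$, $A$ and $B$ be constant on $[0,l]$. The following statements are equivalent.*

*(a) Problem 2 is solvable for every $T>0$.*

*(b) Problem 2 is solvable for some $T<l/(2\lambda_{\max})$.*

*(c) $B$ has no zero row, and*
$$
\operatorname{rank}\,[\,sI+\zeta\Lambda-A,\ B\,]=n\qquad\text{for all }(s,\zeta)\in\mathbb C^2.\tag{3}
$$

*If $R$ is invertible, they are also equivalent to solvability for some $T>0$.*

**Proof.** See Appendix B. $\square$

**Remark 3.** By the finite-dimensional Hautus lemma, (3) is the Kalman condition for the pair $(M(\zeta),B)$ at every $\zeta\in\mathbb C$, where $M(\zeta)=A-\zeta\Lambda$. Condition (c) involves neither $R$ nor $l$.

**Corollary 2.** *If $\operatorname{rank}B=1$, condition (c) fails. If $\operatorname{rank}B\ge2$ and $B$ has no zero row, it holds for almost every $A$, however large $n$ is.*

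**Proof.** We may assume $\operatorname{rank}B=m$. Let $m=1$ and suppose that $B$ has no zero entry. The polynomial $\det[B,MB,\dots,M^{n-1}B]$ has degree $n(n-1)/2\ge1$, with leading coefficient $\pm\prod_iB_i\prod_{i<j}(\lambda_j-\lambda_i)$. It therefore has a complex root.

Now let $2\le m<n$, the case $m=n$ being trivial. Condition (3) fails exactly when $p^\top B=0$ and $p^\top A=p^\top(sI+\zeta\Lambda)$ for some $p\ne0$, $s$ and $\zeta$. Up to scaling of $p$, these triples form a variety of dimension $n-m+1$, and each imposes $n$ independent affine conditions on $A$. The exceptional matrices thus lie in an algebraic set of codimension at least $m-1\geq1$. $\square$

## IV. Examples

The following examples are verified analytically. In each, $l=1$.

**Example 1 (time dependence is necessary).** Consider
$$
x_{1,t}+x_{1,z}=u,\quad x_{2,t}-x_{2,z}=u,\quad x_1(0,t)=-x_2(0,t),\quad x_2(1,t)=-2x_1(1,t).
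$$
Adjoint eigenfunctions satisfy $\psi_1(1)=-2\psi_2(1)$. If also $\psi_1+\psi_2\equiv0$, then $\psi(1)=0$ and so $\psi=0$. By Theorem 1, every decay rate is attainable.

However, no static gain $u=k_1(z)x_1+k_2(z)x_2$ with $k_1,k_2\in L^\infty$ is stabilizing. To see this, solve
$$
x_1'=-sx_1+u,\qquad x_2'=sx_2-u,\qquad x(0)=(-1,1)^\top ,
$$
and put $F(s)=x_2(1)+2x_1(1)$. At $s=0$ we have $x_1=-x_2$ and $x_2'=(k_1-k_2)x_2$, so $F(0)<0$. As $s\to+\infty$, Gronwall's inequality shows that $e^{-sz}x$ stays bounded, and its first component tends to zero for $z>0$. Hence $e^{-s}F(s)\to\exp(-\int_0^1k_2)>0$. So $F$ has a positive root, which is a closed-loop eigenvalue.

**Example 2 (a complex frequency obstructs).** Take
$$
\Lambda=\operatorname{diag}(1,-1),\quad A=\operatorname{diag}(1,0),\quad B=(1,1)^\top,\quad R=I .
$$
Since $M(\zeta)=\operatorname{diag}(1-\zeta,\zeta)$, the Kalman condition fails only at $\zeta=1/2$. Every Fourier mode is controllable, and for fixed $T$ the modal Gramians tend to a positive diagonal matrix at high frequency. So every target in $H$ is reachable at every time $T>0$, and the constrained LQ problem has a solution. Also $\sigma^*=-\infty$, so pointwise feedback gives every decay rate. Yet by Theorem 2, Problem 2 is solvable for no $T$.

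**Example 3 (two inputs).** Take $\Lambda=\operatorname{diag}(-1,1,2)$ and $A=\operatorname{diag}(0,0,1)$, and let $B$ have columns $(1,-1,0)^\top$ and $(0,1,-1)^\top$. The left kernel of $B$ is spanned by $(1,1,1)$, and
$$
(1,1,1)(sI+\zeta\Lambda-A)=(s-\zeta,\ s+\zeta,\ s+2\zeta-1)\neq0 .
$$
Problem 2 is therefore solvable for all $T$ and $R$.

## V. Conclusion

Under Assumption 1, restricting the controller to periodic pointwise feedback does not change the infimum of the attainable growth rates. For constant coefficients, pointwise feedback meets the final state constraint on every horizon exactly when $B$ has no zero row and (3) holds. The gains constructed here are large and switch rapidly, and we do not claim that they minimize a quadratic cost. We leave open whether Assumption 1(i) can be removed, and which long horizons are feasible in Problem 2 when (c) fails and $R$ is singular.

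## Appendix A: Proof of Theorem 1

If $\mathcal A^*\psi=s\psi$ and $B^\top\psi=0$, then $\int\psi^\top x\,dz=e^{st}\int\psi^\top\varphi\,dz$ for every control. This proves the second assertion.

For the first, replace $A$ by $A-\sigma I$, so that $\sigma=0>\sigma^*$. It suffices to find a propagator of norm less than one and repeat its gain periodically. Fix $0<\gamma<\min(\beta,-\sigma^*)$ and $\alpha=3\beta^2/\gamma$. Take $\kappa$ from Lemma 1(c), and write
$$
S=S_\kappa,\qquad S^0=S^0_\kappa,\qquad E=\operatorname{Ran}P_\alpha,\qquad F=\operatorname{Ran}P_\gamma^* .
$$
The projections are real, and $E$ and $F$ are finite-dimensional subspaces of $H^1$.

The proof has four steps. Steps (i)–(iii) construct propagators $W_N$ such that
$$
\sup_N\|W_N\|<\infty,\qquad \|P_\gamma W_NP_\alpha\|\to0\quad(N\to\infty).\tag{A.1}
$$
Step (iv) deduces the theorem.

**(i) Links.** For $\varphi\in E$ and $\psi\in F$, put $x(\cdot,t)=S(t)\varphi$ and $y(\cdot,t)=S(2-t)^*\psi$. These functions are continuous, and analytic in $t$. We need two uniqueness properties.

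(U1) If $x$ vanishes on a nonempty open set, then $\varphi=0$.

Indeed, by analyticity $x$ vanishes on a fixed interval for all $t\geq0$. The $\varphi\in E$ with this property form an invariant subspace. If it were nontrivial, its complexification would contain an eigenfunction vanishing on that interval, contrary to uniqueness for ODEs.

(U2) If for every $z\in\omega$ the function $B(z)^\top y(z,\cdot)$ vanishes on some time interval, then $\psi=0$.

Otherwise the same argument gives an eigenfunction of $\mathcal A^*+K_\kappa^\top B^\top$ that is annihilated by $B^\top$, with $\operatorname{Re}s\ge-\gamma>\sigma^*$. It is then an eigenfunction of $\mathcal A^*$, contrary to the definition of $\sigma^*$.

A *link* consists of the following data:

- indices $i\le n$, $\mu\le m$ and $j\ne k$;
- a vector $w\in\mathbb R^m$ and an open interval $J$ with $\bar J\subset\omega$, such that the components $b_j,b_k$ of $b=Bw$ do not vanish on $\bar J$;
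- three nodes $(z_\nu,t_\nu)\in J\times(0,2)$ with $t_0<t_1<t_2$, the first two on one $j$-characteristic and the last two on one $k$-characteristic.

We also require
$$
t_0<1<t_2,\qquad \lambda_{\max}(t_2-t_0)<\operatorname{dist}(J,\{0,l\}).\tag{A.2}
$$
To each link we attach the bilinear form
$$
(\varphi,\psi)\mapsto x_i(z_0,t_0)\,(B^\top y)_\mu(z_2,t_2).\tag{A.3}
$$

These forms span all bilinear forms on $E\times F$. Otherwise there would be a basis $(\varphi^\nu)$ of $E$ and elements $\psi^\nu\in F$, not all zero, such that
$$
\sum_\nu x^\nu_i(z_0,t_0)\,(B^\top y^\nu)_\mu(z_2,t_2)=0\quad\text{for every link.}
$$
Fix $z_2\in\omega$. Assumption 1(i) provides $j,k,w$ and $J\ni z_2$. For each $t_2>1$ close to $1$, the admissible starting nodes $(z_0,t_0)$ contain a nonempty open set, because the two families are transversal. Since $i$ and $\mu$ are arbitrary, (U1) gives $(B^\top y^\nu)(z_2,t_2)=0$ for all $\nu$. Then (U2) gives $\psi^\nu=0$ for all $\nu$, a contradiction.

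Choose finitely many links whose forms are a basis. Small time translations of the individual links preserve this property. Between two given positions, broken characteristics have only finitely many travel times not exceeding $2$. After generic small translations, therefore, nodes of different links are neither simultaneous nor joined by a broken characteristic.

For each link let $J_0=(z_0-\varrho,z_0+\varrho)$. Let $J_1$ be its image at time $t_1$ along $j$-characteristics, and let $J_2$ be the image of $J_1$ at time $t_2$ along $k$-characteristics. Call $J_\nu\times\{t_\nu\}$ the *windows* of the link. Travel times along each route are continuous in the end points. So for small $\varrho$ we have $J_\nu\subset J$ and, using (A.2):

(W1) No broken characteristic joins windows of different links.

(W2) Within a link, no path through the boundary joins two windows. Only $j$-characteristics join the first window to the second, and no $k$-characteristic joins the first to the third.

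**(ii) Modulated pulses.** For each link put $f_N=\cos(N\theta_j)$ and $g_N=\cos(N^2\theta_k)$, and define the multiplication operators
$$
\begin{aligned}
V_0&=a\,\mathbf 1_{J_0}\,f_N(\cdot,t_0)\;b\,e_i^\top,\\
V_1&=c\,\mathbf 1_{J_1}\,(f_Ng_N)(\cdot,t_1)\;b\,\big(e_j^\top/b_j-e_k^\top/b_k\big),\\
V_2&=a\,\mathbf 1_{J_2}\,g_N(\cdot,t_2)\;Be_\mu\,e_k^\top .
\end{aligned}
$$
The first puts $x_i$ on a carrier, the second passes it to another family, and the third demodulates it. Fix $a>0$ so small that $|\operatorname{tr}V_0|$ and $|\operatorname{tr}V_2|$ are at most $1/2$. Since $\operatorname{tr}V_1=0$, the real number $c$ is left free, separately for each link.

Let $\widehat W_N$ be the evolution by $S$ over $[0,2]$, with the jump $I+V_\nu$ applied at time $t_\nu$ for every link. These operators are bounded uniformly in $N$. We compute their limit in the weak operator topology.

Expand the product over subsets of the $V$'s. Between consecutive selected $V$'s, write $S=S^0+(S-S^0)$. By Lemma 1(b), each term other than $S(2)$ then consists of two fixed outer factors and of *blocks* $VS^0V\cdots S^0V$ separated by fixed compact operators.

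If bounded sequences $U_N,U_N'$ converge weakly to $U,U'$ and $\mathcal C$ is compact, then $U_N\mathcal CU_N'\to U\mathcal CU'$ weakly. It thus suffices to find the limit of each block.

By (W1) and (W2), the only nonzero blocks come from a single link, and they are
$$
V_0,\quad V_1,\quad V_2,\quad V_1S^0V_0,\quad V_2S^0V_1,\quad V_2S^0V_1S^0V_0 .
$$
The phases are constant along the corresponding characteristics. Hence each block is a multiplication on $J_1$, placed between two operators independent of $N$. The multipliers, evaluated at $t_1$, are respectively
$$
f_N,\quad f_Ng_N,\quad g_N,\quad f_N^2g_N,\quad f_Ng_N^2,\quad f_N^2g_N^2 .
$$
Both phases are $C^2$ with nonvanishing $z$-derivative. Expanding in exponentials and integrating by parts shows that the first five multipliers tend weak-$*$ to $0$, and the last to $1/4$.

The complete block therefore tends to $c\,\Gamma$, where
$$
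(\Gamma v)(z)=\mathbf 1_{J_2}(z)\,q(z)\,v_i(\pi(z))\,B(z)e_\mu .
$$
Here $\pi:J_2\to J_0$ follows the two characteristic legs backward. The function $q$ is a product of $a^2/4$, transport weights, and values of $b_j^{\pm1}$ and $b_k$. It is continuous, nonzero and independent of $\varrho$.

By (A.2), every complete block contains the time $1$ in its interior. So no term contains two complete blocks, and
$$
\widehat W_N\to W=S(2)+\sum_{\text{links}}c\;S(2-t_2)\,\Gamma\,S(t_0)\quad\text{weakly.}
$$
As $\varrho\to0$, the form $|J_2|^{-1}\langle S(2-t_2)\Gamma S(t_0)\varphi,\psi\rangle$ tends to $q(z_2)$ times (A.3). Fix $\varrho$ so small that these forms are still a basis. The coefficients $c$ can then be chosen so that $\langle W\varphi,\psi\rangle=0$ on $E\times F$. Since both spaces are finite-dimensional, $\|P_\gamma\widehat W_NP_\alpha\|\to0$.

**(iii) Realization by bounded gains.** Each $V=V_\nu$ has rank at most one and equals $B\widetilde K$, with $\widetilde K$ bounded uniformly in $N$. Since $V^2=(\operatorname{tr}V)V$,
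$$
I+V=e^{BK},\qquad K=\frac{\log(1+\operatorname{tr}V)}{\operatorname{tr}V}\,\widetilde K ,
$$
where the quotient is $1$ at zero trace.

Applying the gain $K_\kappa+K/\tau$ for a time $\tau\le1$ gives the propagator $\exp(\tau(\mathcal A+BK_\kappa)+BK)$. By its Dyson series in $BK$, this operator is bounded uniformly in $N$ and $\tau$, and it tends strongly to $e^{BK}$ as $\tau\to0$. Replace each jump in $\widehat W_N$ by such a stage, with $\tau=\tau_N$ small enough. The resulting propagators $W_N$ satisfy (A.1).

**(iv) Contraction.** Let $T_2=2\beta T_1/\gamma$, and decompose
$$
W_N=(I-P_\gamma)W_N+P_\gamma W_N(I-P_\alpha)+P_\gamma W_NP_\alpha .
$$
Lemma 1 gives
$$
\|S(T_2)W_NS(T_1)\|\le C\Big(e^{-\beta T_1}+e^{-\beta^2T_1/\gamma}+e^{\beta(T_1+T_2)}\|P_\gamma W_NP_\alpha\|\Big),
$$
with $C$ independent of $T_1$ and $N$. Taking first $T_1$ and then $N$ large makes the right side less than one. This proves Theorem 1.

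## Appendix B: Proof of Theorem 2

Clearly (a) implies (b). Step (i) proves the necessity of (c), and steps (ii)–(v) prove that (c) implies (a). We repeatedly use the fact that, under any bounded pointwise gain, supports propagate at speed at most $\lambda_{\max}$.

**(i) Necessity.** Let $K$ solve Problem 2. If $R$ is invertible, the closed loop is well posed backward in time, so its propagator on $[0,T-T']$ is onto. The restriction of $K$ to $[T-T',T)$ then solves Problem 2 with horizon $T'$. We may therefore assume (b).

For $\varphi$ supported near $l/2$, the solution stays supported in a compact subinterval of $(0,l)$.

Suppose that $p\neq0$, $p^\top B=0$ and $p^\top(sI+\zeta\Lambda-A)=0$. Then
$$
\int e^{-\zeta z}p^\top x(z,t)\,dz=e^{st}\int e^{-\zeta z}p^\top\varphi(z)\,dz .
$$
For suitable $\varphi$, this contradicts $x(\cdot,T)=0$. Hence (3) holds.

Suppose next that $B_i=0$. The uniform boundedness principle gives $\sup_{t<T}\|x(\cdot,t)\|\le C\|\varphi\|$. Integrating the $i$th equation backward from $T$ yields
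$$
\|x_i(\cdot,t)\|\le C(T-t)\|\varphi\|.\tag{B.1}
$$
Take a weakly null sequence of unit initial states, supported near $l/2$, with only the $i$th component nonzero. Fix $t<T$. The sources $(A+BK)x$ tend weakly to zero in $L^2((0,l)\times(0,t))$.

Each $x_j$ with $j\ne i$ is the integral of its source along $j$-characteristics. Since $\lambda_j\neq\lambda_i$, its contribution to $x_i(z,t)$ is an integral of that source over a triangle, with a bounded weight. This contribution tends to zero pointwise and boundedly. Hence $\|x_i(\cdot,t)\|\to e^{A_{ii}t}$ along the sequence, which contradicts (B.1) for $t$ near $T$.

**(ii) Fast gains on the line.** Assume (c), and without loss of generality $\operatorname{rank}B=m$. By Corollary 2, whose proof is purely algebraic, $m\ge2$.

All objects below depend on a small parameter $\varepsilon$. Put
$$
L=\log(1/\varepsilon),\qquad \delta=L^{-3},\qquad I_\rho=[\rho\delta,\ l-\rho\delta]
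$$
for fixed integers $\rho\ge1$. A smooth function of $z$ is *tame* if, for each $k\ge0$, its $k$th derivative is bounded by $C_kL^{C_k}$. Choose tame cutoffs $0\le\chi_\rho\le1$, supported in $I_\rho$ and equal to $1$ on $I_{\rho+1}$.

In steps (ii) and (iii) the equation is posed on $\mathbb R$, and we identify $\zeta$ with $\partial_z$, so that $M=A-\Lambda\partial_z$. For operators, $X=\mathcal O(\varepsilon^r)$ means that there is an integer $p\geq1$ such that
$$
\|X\|_{H^{s+p}\to H^s}\le C_s\varepsilon^r\quad\text{for all integers }s\ge0 .
$$
A differential operator with tame coefficients is $\mathcal O(\varepsilon^{-\eta})$ for every $\eta>0$.

A gain is *admissible* if it is supported in $I_4$ and
$$
\sup|K|\le\varepsilon^{-C},\qquad \int\|K(\cdot,t)\|_\infty\,dt\le CL .\tag{B.2}
$$
By Gronwall's inequality, (B.2) bounds the $L^2$ propagators by $\varepsilon^{-C}$ for times up to $1$, both on $\mathbb R$ and on $[0,l]$.

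An operator $P=\mathcal O(\varepsilon^{-C})$ is *realizable* if, for every $r\ge1$, some admissible gain of duration $O(\varepsilon^r)$ has propagator $P+\mathcal O(\varepsilon^r)$. The constants may depend on $r$. We use two rules.

(R1) If $K(z)$ is tame, supported in $I_4$, and $|K|\le CL$, then $e^{BK}$ is realizable.

To see this, apply $K/\tau$ for a time $\tau$, and use
$$
e^{\tau M+BK}-e^{BK}=\tau\int_0^1e^{(1-t)(\tau M+BK)}\,M\,e^{tBK}\,dt .
$$
Differentiating the equation in $z$ and arguing by induction on $s$ bounds both exponentials on $H^s$ by $C_sL^{C_s}e^{\|BK\|_\infty}$. The error is therefore $\tau\,\mathcal O(\varepsilon^{-C})$, and we take $\tau$ to be a high power of $\varepsilon$.

(R2) Let $P=\mathcal O(\varepsilon^{-C})$. Suppose that for every $r$ it equals, up to $\mathcal O(\varepsilon^r)$, a finite product of realizable operators and free flows $e^{hM}$ with $0\le h\le\varepsilon^r$. Then $P$ is realizable.

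Indeed, every factor is $\mathcal O(\varepsilon^{-C})$ for some $C$, so it suffices to realize each one to high enough order and concatenate the gains.

**(iii) Reaching the unactuated directions.** Take an orthonormal basis $f_1,\dots,f_n$ of $\mathbb R^n$ whose first $m$ vectors span $\operatorname{Ran}B$. Coordinates in this step refer to this basis. Let $\Pi$ be the orthogonal projection onto $(\operatorname{Ran}B)^\perp$.

Let $\mathcal K$ be the set of polynomial columns $k\in\Pi\,\mathbb R[\zeta]^n$ such that
$$
I+t\,k(\partial_z)\,\chi_\rho\,f_a^\top
$$
is realizable for all $t\in\mathbb R$, all $a\le m$ and all $\rho\geq\rho_0(k)$. Since $f_a^\top k=0$, composing these operators adds the columns, so $\mathcal K$ is a real vector space.

Let $\mathcal G$ be the group of polynomial matrices generated by the $I+kf_a^\top$ with $k\in\mathcal K$, $a\le m$, and the $I+f_af_j^\top$ with $a\le m<j$. We claim that
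$$
\Pi P^{-1}MPf_a\in\mathcal K\qquad\text{for all }P\in\mathcal G,\ a\le m.\tag{B.3}
$$

Call this column $k$. Write $P$ as a product of generators and their inverses, and insert $\chi_\rho$ in each factor, with $\rho\ge4$ large. This gives a differential operator $\widetilde P$ such that $\widetilde P$ and $\widetilde P^{-1}$ are realizable and have tame coefficients. The operator $X=\widetilde P^{-1}M\widetilde P$ agrees with $P^{-1}MP$ on functions supported in $I_{\rho+1}$.

Fix $r\geq1$, $t\ge0$ and $\rho'\ge\rho+2$. Put $h=\varepsilon^{3r}$ and $\chi=\chi_{\rho+1}$. Let $\Delta$ be diagonal, with entries
$$
\Delta_a=h^{-\chi}(1+t\chi_{\rho'}),\qquad \Delta_b=h^{-\chi/2}\ \ (b\le m,\ b\ne a),\qquad \Delta_j=1\ \ (j>m).
$$
By (R1), $\Delta^{\pm1}$ are realizable. Both $\Delta^{-1}$ and $h\Delta$ are tame, and $e^{hM}=I+hM+\mathcal O(h^2)$. Therefore
$$
\Delta^{-1}\widetilde P^{-1}e^{hM}\widetilde P\Delta=I+h\Delta^{-1}X\Delta+\mathcal O(\varepsilon^r).
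$$
The functions $\log\Delta_j$ are tame. So the $(i,j)$ entry of $h\Delta^{-1}X\Delta$ is $h\Delta_j/\Delta_i$ times a differential operator with tame coefficients. Moreover, $h^{1/2}\Delta_j/\Delta_i$ is tame unless $j=a$ and $i>m$. All entries other than these exceptional ones are thus $\mathcal O(\varepsilon^r)$.

For the exceptional entries, write $h\Delta_a=w+t\chi_{\rho'}+h$, where $w=h^{1-\chi}-h$ is tame and supported in $I_{\rho+1}$. We obtain
$$
\Delta^{-1}\widetilde P^{-1}e^{hM}\widetilde P\Delta=I+k(\partial_z)\,(w+t\chi_{\rho'})\,f_a^\top+\mathcal O(\varepsilon^r).\tag{B.4}
$$

Now conjugate (B.4) by $e^{\chi_\rho\Omega}$, where $\Omega$ is skew-symmetric and vanishes on $\operatorname{Ran}\Pi$. This rotation is realizable by (R1). Because $m\ge2$, it can replace $f_a$ in (B.4) by any unit vector $f\in\operatorname{Ran}B$.

Multiply the version with data $(t,f)$ by the version with data $(0,-f)$. The terms containing $w$ cancel, leaving
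$$
I+t\,k(\partial_z)\chi_{\rho'}f^\top+\mathcal O(\varepsilon^{r-1}).
$$
Since $r$ is arbitrary, (R2) with $f=\pm f_1,\dots,\pm f_m$ proves (B.3).

We next show that $\mathcal K=\Pi\,\mathbb R[\zeta]^n$. This is trivial if $m=n$, so let $m<n$.

- Taking $P=I$ in (B.3) gives $\Pi Mf_a\in\mathcal K$ for all $a\le m$.

- Let $k\in\mathcal K$ and $j>m$, and let $a,b\le m$ be distinct. For $t\in\{0,1\}$ and $P=(I+tf_bf_j^\top)(I+kf_b^\top)$,
$$
\Pi P^{-1}MPf_a=\Pi Mf_a-(f_b^\top Mf_a)\,k+t\,(f_j^\top Mf_a)\,k .
$$
Subtracting the two cases gives $(f_j^\top Mf_a)k\in\mathcal K$. At least one polynomial $f_j^\top Mf_a$ has degree one. Otherwise $\operatorname{Ran}B$ would be invariant under $\Lambda$, hence spanned by standard basis vectors, and $B$ would have a zero row. Thus $\zeta k\in\mathcal K$, and $\mathcal K$ is an $\mathbb R[\zeta]$-module.

- For $k\in\mathcal K$ and $P=I+kf_1^\top$,
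$$
\Pi P^{-1}MPf_1=\Pi Mf_1+\Pi Mk-\big(f_1^\top M(f_1+k)\big)k .
$$
Hence $\Pi Mk\in\mathcal K$.

It follows that $\mathcal K+\sum_{a\le m}\mathbb R[\zeta]f_a$ is an $M$-invariant module. It therefore contains the columns of $[B,MB,\dots,M^{n-1}B]$. By (3), the $n\times n$ minors of this matrix have no common complex zero. Cramer's rule and Bézout's identity show that the module is all of $\mathbb R[\zeta]^n$. In particular, $f_j\in\mathcal K$ for every $j>m$.

Fix a large $\rho\geq4$. For $j>m$, the multiplication operator
$$
Q_j=(I+\chi_\rho f_1f_j^\top)(I-\chi_\rho f_jf_1^\top)(I+\chi_\rho f_1f_j^\top)
$$
and its inverse are realizable and uniformly bounded. On $I_{\rho+1}$, $Q_j$ exchanges $f_1$ and $f_j$ up to sign. For $0<c<1$ and $a\le m$, let $D_a$ multiply coordinate $a$ by $c^{\chi_\rho}$. Then
$$
G=\prod_{a\le m}D_a\prod_{j>m}Q_j^{-1}D_1Q_j
$$
is a realizable multiplication operator, and
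$$
G=cI\ \text{ on }I_{\rho+1},\qquad \|G\|_\infty\le C_0,\tag{B.5}
$$
with $\rho$ and $C_0$ independent of $c$ and $\varepsilon$.

**(iv) A contraction on the interval.** Fix an admissible gain of duration $O(\varepsilon)$ whose propagator $\Phi$ on $\mathbb R$ satisfies
$$
\|\Phi-G\|_{H^p\to L^2}\le C\varepsilon,\qquad \|\Phi\|_{L^2\to L^2}\le\varepsilon^{-C_1}.\tag{B.6}
$$
To compensate for the loss of derivatives, we first damp the high frequencies.

Return to the standard coordinates. Put $\kappa=\varepsilon^{-1/(4p)}$ and $A_\kappa=A-\kappa BB^\top$. For $|\xi|\ge\kappa^2$, let $Y$ have zero diagonal and off-diagonal entries $(A_\kappa)_{ij}/(\mathrm i\xi(\lambda_i-\lambda_j))$. Then $Y=O(1/\kappa)$ and
$$
(I+Y)^{-1}(A_\kappa-\mathrm i\xi\Lambda)(I+Y)=\operatorname{diag}A_\kappa-\mathrm i\xi\Lambda+O(1).
$$
Since $B$ has no zero row, there is $c_0>0$ such that, for small $\varepsilon$,
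$$
\|e^{t(A_\kappa-\mathrm i\xi\Lambda)}\|\le2e^{-c_0\kappa t}\qquad(|\xi|\ge\kappa^2).
$$
For all real $\xi$, this norm is at most $e^{\|A\|t}$.

Set $t_*=(C_1+1)L/(c_0\kappa)$, which is $o(\delta)$. Extend $\varphi\in H$ by zero and put $v=e^{t_*(A_\kappa-\Lambda\partial_z)}\varphi$. Splitting at frequency $\kappa^2$ gives $v=v'+v''$, with
$$
\|v\|\le2\|\varphi\|,\qquad \|v'\|_{H^p}\le C\varepsilon^{-1/2}\|\varphi\|,\qquad \|v''\|\le2\varepsilon^{C_1+1}\|\varphi\| .
$$
By (B.6) and the tameness of $\chi_2$,
$$
\|(\Phi-G)\chi_2v\|\le o(1)\|\varphi\|.\tag{B.7}
$$

Now return to system (1). Let $Z$ be the propagator obtained by applying $-\kappa\mathbf 1_{I_1}B^\top$ for time $t_*$, followed by the gain of $\Phi$. The total duration is $o(\delta)$, and (B.2) holds.

Let $\tilde x$ be the state after the first stage. Then $\|\tilde x\|\le C\|\varphi\|$, with $C$ independent of $c$ and $\varepsilon$. Indeed, the part of $\varphi$ within $\delta/2$ of the ends never meets the gain, and the rest never meets the boundary and is only damped by the gain. Finite propagation speed also gives $\tilde x=v$ on $I_2$.

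In the second stage, $\chi_2\tilde x=\chi_2v$ evolves as on $\mathbb R$, while $(1-\chi_2)\tilde x$ evolves freely and stays outside $I_4$. From (B.5) and (B.7), for $\varepsilon$ small depending on $c$,
$$
\|Z\|\le C_2,\qquad \|\mathbf 1_{I_{\rho+1}}Z\|\le3c,\qquad \|Z\mathbf 1_{I_{\rho+2}}\|\le3c,\tag{B.8}
$$
where $C_2$ is independent of $c$. The third bound follows from the second by finite propagation speed.

It remains to treat the boundary layers. Let $U$ be the uncontrolled propagator over the time $(2\rho+4)\delta/\lambda_{\min}$, and let $U^0$ be the same propagator with $A=0$. Then $\|U-U^0\|\le C\delta$. For small $\varepsilon$, every broken characteristic of this duration that starts outside $I_{\rho+1}$ ends in $I_{\rho+2}$. Hence
$$
ZU^0Z=ZU^0\,\mathbf 1_{I_{\rho+1}}Z+Z\mathbf 1_{I_{\rho+2}}\,U^0\,(1-\mathbf 1_{I_{\rho+1}})Z .
$$
By (B.8), $\|ZUZ\|\le C_3(c+\delta)$, with $C_3$ independent of $c$.

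Fix $c$ small. For every small $\varepsilon$ we now have a gain of duration $O(\delta)$ that satisfies (B.2) and whose propagator on $H$ has norm at most $1/2$.

**(v) Concatenation.** Use these gains successively with $\varepsilon_\nu=\exp(-\nu^{2/3})$ for $\nu\ge\nu_0$. Then $\delta_\nu=\nu^{-2}$, so the durations are summable. Choose $\nu_0$ so large that their sum is less than $T$, and begin with a zero gain so that the stages accumulate exactly at $T$.

The resulting gain is bounded on $[0,l]\times[0,T']$ for each $T'<T$. During stage $\nu$, (B.2) gives
$$
\|x(\cdot,t)\|+\|u(\cdot,t)\|\le C\,e^{C\nu^{2/3}}\,2^{-(\nu-\nu_0)}\|\varphi\| .
$$
The right side tends to zero as $\nu\to\infty$. Thus the cost is finite and $x(\cdot,T)=0$. This proves Theorem 2.
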